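\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pf}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\operatorname{reg}}

\begin{document}

\title[Reflected BSVIEs with a diagonal Skorohod condition]
{Reflected backward stochastic Volterra integral equations with a diagonal
Skorohod condition and equilibrium stopping for recursive utilities}
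\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce a scalar reflected backward stochastic Volterra integral equation,
on a finite horizon and in a Brownian filtration. A single increasing process
acts only where the solution itself meets the obstacle, and the Volterra
parameter is reset along a closed set of contact times. We prove existence for
square integrable data that are uniformly continuous in the Volterra parameter,
with a driver Lipschitz in $(y,z)$ and a continuous obstacle compatible with the
terminal value. No Markov, monotonicity or smallness condition is needed.
Solutions need not be unique. They correspond exactly to the pure,
path-dependent equilibria of the associated time-inconsistent stopping problem:
no self gains by stopping early, and the total gain from short delays vanishes.
The main tool is a selection theorem, valid for arbitrary local preferences, by
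which backward induction converges almost surely in all subgames along suitable
adapted grids. We also give a mean-variance problem with no pure equilibrium,
even a path-dependent one.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Backward stochastic Volterra integral equations (BSVIEs) go back to Lin
\cite{Lin} and Yong \cite{Yong06}. The equation
\[
Y(t)=\xi(t)+\int_t^Tf(t,s,Y(s),Z(t,s))ds-\int_t^TZ(t,s)dW(s)
\]
describes the recursive utility of an agent whose tastes depend on the date $t$
of evaluation \cite{WSY}. Such an agent is time-inconsistent. Following Strotz
\cite{Strotz}, one looks for an equilibrium between her successive selves. In
control problems, BSVIEs are an established way to describe these equilibria
\cite{Ham,HP,WY}.

For stopping problems one expects a reflected equation, by analogy with El
Karoui {\it et al.} \cite{EKPPQ}. Agram and Djehiche \cite{AD} constructed one
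by solving a reflected backward stochastic differential equation (BSDE) for each
frozen $t$ and passing to the diagonal. Their reflecting term $K(t,\cdot)$ acts
when the frozen solution, rather than $Y$, touches the obstacle $L$. The
resulting stopping time is best for the self at date $t$, provided that the
later selves obey it. They ask for a Volterra counterpart of the condition
$\int(Y-L)dK=0$ \cite[Remark 2]{AD}. In their closing remark they note that
their stopping time is not defined by the contact of $Y$ with $L$.

Equilibrium stopping has mostly been studied for Markov models. The mild
equilibria of Huang and Nguyen-Huu \cite{HN}, used under ambiguity in \cite{HY},
typically include the rule that stops at once. Weak equilibria
\cite{CL18,BZZ21,TWZ} add a first order condition on the gain from a delay, and
their existence is delicate. Tan, Wei and Zhou \cite{TWZ} exhibit a problem with
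no equilibrium in pure feedback rules, and randomized rules are considered in
\cite{CL20,BCL}. The closest existence theorem known to us is due to Wang and
Zhou \cite{WZ}. It covers multidimensional diffusions with a nonnegative reward,
linear expectation and a discount function with decreasing impatience. See also
\cite{LY} for penalization. Jin and Yang \cite{JY} treat general preferences
with a different solution concept, which does not agree with backward induction.
They point out that the convergence of the time discretization proposed by
Pollak \cite{Pollak} is not understood.

We address the question of \cite{AD} and the equilibrium problem together, by
means of an equation different from theirs. Its unknowns include a closed random
set $S$ of dates at which the agent stops. With $g_s$ the last point of $S$ up
to time $s$, it reads
\begin{equation}\label{main}
\begin{aligned}
Y(t)=\xi(t\vee g_T)&+\int_t^Tf(t\vee g_s,s,Y(s),Z(t,s))ds\\
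&+K(T)-K(t)-\int_t^TZ(t,s)dW(s),
\end{aligned}
\end{equation}
where $Y\ge L$, $K$ is nondecreasing, and $dK$ is carried by $S\subset\{Y=L\}$.
In particular $\int_0^T(Y-L)dK=0$. Under the Lipschitz, continuity and
integrability assumptions (A1)--(A3) below, we prove the following.
\begin{itemize}
\item Equation \eqref{main} has a solution in the given Brownian filtration
(Theorem \ref{exist}).
\item The sets $S$ that occur in solutions are exactly the pure equilibria in
the sense of Definition \ref{def-eq}. When the data are Lipschitz in $t$, they
also satisfy the first order condition of weak equilibrium, in $L^2$, at every
stopping time (Theorem \ref{equiv}).
\item In some equilibrium the agent stops at the first time $Y$ meets $L$
(Proposition \ref{contact}).
\end{itemize}
The data may be path-dependent and need not be differentiable in $t$. This
allows rewards that depend on the state at the date of evaluation, and ambiguity
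aversion that varies with the horizon. Some structure is needed, however:
Proposition \ref{mv} gives a mean-variance problem with no pure equilibrium at
all.

The difficulty is compactness. Limits of stopping times are in general
randomized \cite{BC}, and weak limits do not pass through a nonlinear driver.
Theorem \ref{select} shows that, for arbitrary local preferences, discrete time
equilibria can be chosen so as to converge almost surely in every subgame. The
reason is that a stop hides everything after it from the earlier selves. Two
equilibria can therefore be merged by following whichever stops first, and
essential infima take the place of convergent subsequences. Working with sets of
continuations is in the spirit of Abreu, Pearce and Stacchetti \cite{APS}, and
the last step is the classical Mittag-Leffler argument for inverse limits. The
proof is not constructive, and it does not give a Markov equilibrium for Markov
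data.

Section \ref{F} formulates the equation, Section \ref{EX} proves existence, and
Section \ref{OS} treats the stopping problem.

\subsection*{Notation and preliminaries}
Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented
filtration $(\F_t)$. We write $\E_\sigma=\E[\,\cdot\,|\F_\sigma]$. The space
$\cS^2$ consists of the continuous adapted processes with
$\E\sup_t|Y(t)|^2<\infty$, and $\hH^2$ of the progressive processes with
$\E\int_0^T|Z|^2ds<\infty$. The isolated date $\partial:=T+1$ stands for
``never'', with $\F_\partial=\F_T$, and $\cT$ is the set of stopping times with
values in $[0,T]\cup\{\partial\}$. We put $\D_N=\{kT2^{-N}:0\le k\le2^N\}$ and
$\D=\bigcup_N\D_N$.

Fix $c>0$. Constants $C$ depend only on $c$ and $T$. A {\it driver} is a
progressive map $\varphi(s,z)$ that is $c$-Lipschitz in $z$, with
$\varphi(\cdot,0)\in\hH^2$. For stopping times $\sigma\le\sigma'\le T$ and
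$\eta\in L^2(\F_{\sigma'})$, the BSDE
\[
V(u)=\eta+\int_u^{\sigma'}\varphi(s,Z(s))ds-\int_u^{\sigma'}Z(s)dW(s)
\]
has a unique square integrable solution on $[\sigma,\sigma']$. We write
$V(\sigma)=\Ec^\varphi_{\sigma,\sigma'}[\eta]$.

Suppose that $(V',Z')$ solves the equation with data $(\eta',\varphi')$ and an
additional term $A([u,\sigma'))$ on the right, where $A$ is an adapted signed
measure with square integrable total variation. The usual linearization
\cite{EPQ} gives
\begin{equation}\label{lin}
\begin{aligned}
V(\sigma)-V'(\sigma)=\E_\sigma\Big[D(\sigma')(\eta-\eta')
&+\int_\sigma^{\sigma'}D(s)(\varphi-\varphi')(s,Z'(s))ds\\
&-\int_{[\sigma,\sigma')}D\,dA\Big],
\end{aligned}
\end{equation}
where $D$ is the stochastic exponential of $\int_\sigma^\cdot b\,dW$ for some
progressive $b$ with $|b|\le c$. This contains the comparison theorem.

Put $\langle\eta\rangle_\sigma=(\E_\sigma|\eta|^{3/2})^{2/3}$. Doob's inequality
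gives $\|\sup_u\langle\eta\rangle_u\|_2\le C\|\eta\|_2$. When $A=0$, H\"older's
inequality gives
\begin{equation}\label{stab}
|V(\sigma)-V'(\sigma)|\le C\Big\langle|\eta-\eta'|
+\int_\sigma^{\sigma'}|\varphi-\varphi'|(s,Z'(s))ds\Big\rangle_\sigma .
\end{equation}
To compare equations with different terminal times, we extend each driver by
zero up to $T$. Finally, the $L^{3/2}$ a priori estimate of \cite[Section
3]{BDHPS}, applied on events of $\F_\sigma$, gives
\begin{equation}\label{apriori}
\Big\langle\int_\sigma^{\sigma'}|Z(s)|ds\Big\rangle_\sigma
\le C\Big\langle|\eta|+\int_\sigma^{\sigma'}|\varphi(s,0)|ds\Big\rangle_\sigma .
\end{equation}

\section{Formulation of the problem}\label{F}

For a closed set $S\subset[0,T]$, put
\[
\tau_t=\inf(S\cap[t,T]),\qquad\tau_{t+}=\inf(S\cap(t,T]),\qquad
g_t=\sup(S\cap[0,t]),
\]
with $\inf\emptyset=\partial$ and $\sup\emptyset=0$. A {\it plan} is a random
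closed subset of $[0,T]$, possibly empty, such that every $\tau_t$ is a stopping
time. Then $g$ is adapted and right-continuous, and
$\tau_\theta,\tau_{\theta+}\in\cT$ for $\theta\in\cT$. A plan is a pure
strategy: it prescribes a stopping time in every subgame.

\begin{definition}\label{def-sol}
A solution of the reflected BSVIE associated with $(f,\xi,L)$ is a quadruple
$(Y,Z,K,S)$ such that
\begin{itemize}
\item[(a)] $Y,K\in\cS^2$, $K$ is nondecreasing with $K(0)=0$, and $S$ is a plan;
\item[(b)] for each $t\in[0,T]$, $Z(t,\cdot)\in\hH^2$ and \eqref{main} holds a.s.;
\item[(c)] a.s., $Y\ge L$ on $[0,T]$, $Y=L$ on $S$, and $dK$ is carried by $S$.
\end{itemize}
We then say that $S$ {\it supports a solution}.
\end{definition}

If $f$ and $\xi$ do not depend on $t$, this is the reflected BSDE of
\cite{EKPPQ}, and one may take $S=\{Y=L\}$. If $S$ is empty, \eqref{main} is the
ordinary BSVIE. In general it can be written with a reflecting term $K(t,ds)$ as
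in \cite{AD}, but that term is then a signed measure.

\subsection{Assumptions on $(f,\xi,L)$}
\begin{itemize}
\item[(A1)] $(\xi(t))_{t\le T}$ is an $\F_T$-measurable process with continuous
paths and $\E\sup_t|\xi(t)|^2<\infty$. We denote its pathwise modulus of
continuity by $w_\xi$.
\item[(A2)] The map $f:\Omega\times[0,T]^2\times\R\times\R^d\to\R$ is such that
$f(t,\cdot,y,z)$ is progressive. For some $F\in\hH^2$ and some continuous
nondecreasing $w$ with $w(0)=0$,
\begin{align*}
|f(t,s,0,0)|&\le F(s),\\
|f(t,s,y,z)-f(t,s,y',z')|&\le c(|y-y'|+|z-z'|),\\
|f(t,s,y,z)-f(t',s,y,z)|&\le w(|t-t'|)(F(s)+|y|+|z|).
\end{align*}
\item[(A3)] $L\in\cS^2$ and $L(T)\le\xi(T)$.
\end{itemize}

\begin{remark}\label{rem-ass} $ $
\begin{enumerate}
\item The H\"older assumptions of \cite{AD} imply (A1) and (A2), by Kolmogorov's
criterion and after replacing $f(t,s,\cdot)$ by $f(t\wedge s,s,\cdot)$. That
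paper asks only for $L^+\in\cS^2$. This suffices for existence here too, see
Remark \ref{Lplus}.
\item (A2) allows $f=-k(s-t)|z|-r(s-t)y$ with $k$ and $r$ continuous. Here
ambiguity aversion and impatience depend on the horizon.
\item Let $X$ be an It\^o process with bounded coefficients and let $G\in C_b^3$.
Consider the state-dependent criterion $\E_t[G(X(t),X(\tau\wedge T))]$, of the
type studied in \cite{CL18}. After subtracting $G(X(t),X(t))$, it corresponds to
$L=\xi=0$ and
\[
f(t,s)=(\mathcal L_sG(X(t\wedge s),\cdot))(X(s)),
\]
where $\mathcal L_s$ is the It\^o operator of $X$. (A2) holds with
$w(h)=h^{1/3}$ and $F(s)$ a multiple of one plus the $1/3$-H\"older seminorm of
$X$ on $[0,s]$.
\item Uniqueness fails. Let $T=2$, $L=\xi=0$ and $f(t,s)=\psi'(s-t)$, with
$\psi(x)=x(1-x)^2$. Both $S=\emptyset$ and $S=\{1\}$ support solutions with
$Z=0$ and $K=0$. They give $Y(0)=2$ and $Y(0)=0$ respectively.
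\end{enumerate}
\end{remark}

\section{Existence of solutions to reflected BSVIEs}\label{EX}

\begin{theorem}\label{exist}
Under {\rm(A1)--(A3)}, the reflected BSVIE \eqref{main} has a solution
$(Y,Z,K,S)$.
\end{theorem}

We first define the utility of a stopping time and of a plan. We then select a
convergent sequence of discrete time equilibria and identify its limit.

\subsection{The utility of a stopping time}

\begin{lemma}\label{field}
Let $U\in\cS^2$ and $\Lambda\in L^2$. Let $(\eta_t,\varphi_t)_{t\le T}$ be data
for BSDEs on $[0,T]$ such that
\begin{gather*}
|\eta_t|\le\Lambda,\qquad|\eta_t-\eta_{t'}|\le w_\xi(|t-t'|),\qquad
|\varphi_t(s,0)|\le F(s)+c|U(s)|,\\
|\varphi_t-\varphi_{t'}|(s,z)\le w(|t-t'|)(F(s)+|U(s)|+|z|).
\end{gather*}
Then the solutions $V(t,\cdot)$ have a jointly continuous version, with
\begin{equation}\label{mod}
\sup_u|V(t,u)-V(t',u)|\le\varepsilon(|t-t'|).
\end{equation}
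The random nondecreasing function $\varepsilon$ depends only on the bounds
above, and $\varepsilon(h)\to0$ a.s. and in $L^2$ as $h\downarrow0$. If
$\sigma\le T$ is a stopping time and $\theta\in[0,T]$ is $\F_\sigma$-measurable,
then $V(\theta,\cdot)$ solves on $[\sigma,T]$ the BSDE with data
$(\eta_\theta,\varphi_\theta)$.
\end{lemma}

\begin{proof}
For $|t-t'|\le h$, \eqref{stab} and \eqref{apriori} bound the left side of
\eqref{mod} by
\[
C\sup_u\Big\langle w_\xi(h)+w(h)\Big(\Lambda+\int_0^T(F+|U|)ds\Big)\Big\rangle_u .
\]
This is monotone in $h$ and tends to $0$ in $L^2$, hence a.s. Use it for
rational $t,t',h$ and extend by continuity. The last assertion is clear when
$\theta$ takes finitely many values, and follows in general from \eqref{stab}.
\end{proof}

For $\tau\in\cT$, put
$R(t,\tau)=L(\tau)\one_{\{\tau\le T\}}+\xi(t)\one_{\{\tau=\partial\}}$.

\begin{proposition}\label{util}
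For each $\tau\in\cT$ there is a unique $J(\cdot,\tau)\in\cS^2$ such that
$J(t,\tau)=V^\tau(t,t)$, where $(V^\tau(t,\cdot),Z^\tau(t,\cdot))$ solves the
BSDE on $[0,T]$ with terminal value $R(t,\tau)$ and driver
$\one_{\{s<\tau\}}f(t,s,J(s,\tau),z)$. Moreover:
\begin{itemize}
\item[(i)] $|V^\tau(t,u)|\le\Gamma(u)$ and \eqref{mod} holds, with
$\Gamma\in\cS^2$ and $\varepsilon$ independent of $\tau$. Also
$V^\tau(t,\tau)=L(\tau)$ on $\{\tau\le T\}$.
\item[(ii)] Let $\sigma\le T$ be a stopping time and let $\tau=\tau'$ on
$B\in\F_\sigma$. Then, on $B$, $V^\tau(t,u)=V^{\tau'}(t,u)$ for all $t$ and all
$u\ge\sigma$.
\item[(iii)] If $\tau_n\to\tau$ a.s., then $J(\cdot,\tau_n)\to J(\cdot,\tau)$ in
$\cS^2$.
\end{itemize}
\end{proposition}

For $\theta\le\tau$, $J(\theta,\tau)$ is the recursive utility that the self at
date $\theta$ derives from stopping at $\tau$.

\begin{proof}
Replace $J(\cdot,\tau)$ in the driver by $U\in\cS^2$, and let $\Phi U\in\cS^2$
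be the diagonal of the field given by Lemma \ref{field}. By \eqref{stab},
\[
\Big\|\sup_{u\ge t}|\Phi U-\Phi U'|(u)\Big\|_2\le C\int_t^T\|U(s)-U'(s)\|_2\,ds .
\]
So a power of $\Phi$ is a contraction, which gives existence and uniqueness.

Let $\Gamma$ solve the BSDE with terminal value $\sup|\xi|+\sup|L|$ and
generator $F(s)+c|y|+c|z|$. If $|U|\le\Gamma$, then comparison shows that the
field is bounded by $\Gamma$. Thus the Picard iterates started from $0$ satisfy
(i). By induction they also satisfy (ii), and both properties pass to the limit.

For (iii), \eqref{stab} gives
\[
|V^{\tau_n}-V^\tau|(t,u)\le
C\Big\langle a_n(t)+\int_u^T|J(s,\tau_n)-J(s,\tau)|ds\Big\rangle_u ,
\]
where
\[
a_n(t)=|R(t,\tau_n)-R(t,\tau)|
+\Big|\int_{\tau\wedge T}^{\tau_n\wedge T}|f(t,s,J(s,\tau),Z^\tau(t,s))|ds\Big| .
\]
Since $\partial$ is isolated, $a_n(t)\to0$ in $L^2$ for each $t$. Take $u=t$ and
apply Gronwall's lemma to the bounded function
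$\limsup_n\|J(t,\tau_n)-J(t,\tau)\|_2$, which therefore vanishes. Hence
$\sup_u|V^{\tau_n}-V^\tau|(t,u)\to0$ in $L^2$ for each $t$. By \eqref{mod}, the
supremum over $(t,u)$ also tends to $0$ in $L^2$.
\end{proof}

To a plan $S$ we attach two processes. Put $Y^S=X^S=L$ on $S$, and
\[
Y^S(u)=V^{\tau_q}(u,u),\qquad X^S(u)=V^{\tau_q}(g_q,u)
\qquad\text{if }q\in\D,\ q\le u<\tau_q .
\]
These intervals cover $[0,T]\setminus S$, and the definition is consistent by
Proposition \ref{util}(ii). The process $Y^S$ is the value of the plan for the
current self. The process $X^S$ is its value for the last self who was supposed
to stop.

By the same property, for each stopping time $\theta\le T$ we have
$Y^S=J(\cdot,\tau_\theta)$ on $[\theta,\tau_\theta\wedge T]$, and
\begin{equation}\label{gap}
Y^S=J(\cdot,\tau_{\theta+}),\qquad X^S=V^{\tau_{\theta+}}(g_\theta,\cdot)
\qquad\text{on }(\theta,\tau_{\theta+}\wedge T].
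\end{equation}
With $f^S(s,z)=f(g_s,s,Y^S(s),z)$ and $\Ec^S=\Ec^{f^S}$, we also have
\begin{equation}\label{Xrep}
X^S(t)=\Ec^S_{t,\tau_t\wedge T}[R(g_T,\tau_t)].
\end{equation}

The two processes are continuous off $S$ but may be discontinuous on $S$.
However,
\begin{equation}\label{H}
H^S:=Y^S-X^S\quad\text{belongs to }\cS^2\text{ and vanishes on }S.
\end{equation}
Indeed, on a component of $[0,T]\setminus S$ with left endpoint $a$, we have
$|H^S(u)|\le\varepsilon(u-a)$. Also $H^S$ tends to $0$ at the right endpoint
when that point lies in $S$. Only finitely many components exceed a given
length, so $H^S$ is continuous. It is bounded by $2\Gamma$.

We write $S^n\to S$ if $S^n\cup\{\partial\}\to S\cup\{\partial\}$ a.s. in the
Hausdorff metric. Then, with the obvious notation,
\begin{equation}\label{haus}
\begin{gathered}
\tau^n_0\to\tau_0,\qquad\tau_t^n\to\tau_t\ \text{ on }\{\tau_t=\tau_{t+}\},\\
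g^n_T\to g_T,\qquad g_s^n\to g_s\ \text{ for all but countably many }s.
\end{gathered}
\end{equation}
A limit of plans is a plan, because
$\tau_t=\sup_{q\in\D,\,q<t}\liminf_n\tau_q^n$ for $t>0$.

\begin{lemma}\label{above}
Let $S^n\to S$. Suppose that for each $q\in\D$ we have $Y^{S^n}(q)\ge L(q)$ a.s.
for all large $n$. Then $Y^S\ge L$ on $[0,T]$ a.s.
\end{lemma}

\begin{proof}
Let $\sigma_n=\tau_q^n$ on $\{q\notin S\}\in\F_q$, and $\sigma_n=q$ elsewhere.
Then $\sigma_n\to\tau_q$, so Proposition \ref{util}(ii) and (iii) give
$Y^S(q)\ge L(q)$. The conclusion follows from the continuity of $Y^S$ off $S$.
\end{proof}

\subsection{A selection theorem}
This subsection does not use the BSVIE. A {\it local preference} assigns an
$\F_t$-measurable random variable $\Delta(t,\tau)$ to each $t\in\D$ and each
$\tau\in\cT$ with $\tau>t$. It represents the advantage of waiting until $\tau$
over stopping at $t$. The only requirement is that
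\[
\Delta(t,\tau)=\Delta(t,\tau')\ \text{ on }B
\qquad\text{whenever }\tau=\tau'\text{ on }B\in\F_t .
\]
A plan is {\it dyadic} if it is contained in $\D_N$ for some deterministic $N$.
An {\it $n$-equilibrium} is a dyadic plan $S$ such that
\begin{align}
\Delta(t,\tau_{t+})&\le0\quad\text{on }\{t\in S\},\qquad t\in\D,\label{e1}\\
\Delta(t,\tau_{t+})&\ge0\quad\text{on }\{t\notin S\},\qquad t\in\D_n.\label{e2}
\end{align}
It is thus an outcome of backward induction on the adapted grid $\D_n\cup S$.

\begin{theorem}\label{select}
For every local preference there are $n$-equilibria $S^n$, $n\ge0$, and a plan
$S$ such that $S^n\to S$.
\end{theorem}

Let $\X_N$ be the set of families $x=(x_t)_{t\in\D_N}$ in $\cT$ such that, a.s.
and for $s\le t$,
\[
t\le x_t,\qquad x_s\le x_t,\qquad x_s=x_t\ \text{ if }x_s>t .
\]
With the distance $\E\max_t|x_t-x_t'|$, it is a complete separable metric space.
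A plan defines the element $p_N(S)=(\tau_t)_{t\in\D_N}$ of $\X_N$. Restriction
to $\D_N$ is written $x|_N$.

Let $b<a$ belong to $\D_N\cup\{\partial\}$. For deterministic vectors satisfying
the constraints above, write $x'\preceq_{b,a}x$ if
\[
x'_t=x_t\ \ (t\ge a),\qquad x'_t=x_t\wedge x'_b\ \ (t\le b),\qquad
x'_b=x_b\ \text{ if }x_0\le b .
\]
This describes the effect of adding stops in $[b,a\wedge x_0)$. The second
condition gives $x'_b\le x_b$. The third is then equivalent to
\begin{equation}\label{closedrel}
x_b-x'_b\le(x_0-b)^+ ,
\end{equation}
because $x_b=x_0$ when $x_0>b$. Hence the relation is closed. The definition
also gives directly
\begin{equation}\label{trans}
x''\preceq_{b,a'}x'\preceq_{b',a}x,\quad b\le b',\quad a'\le a
\qquad\Longrightarrow\qquad x''\preceq_{b,a}x .
\end{equation}

\begin{definition}
A {\it scheme of level $N$} is a family $(P^a)_{a\in\D_N\cup\{\partial\}}$ of
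subsets of $\X_N$ with the following properties.
\begin{itemize}
\item[(P1)] $P^b\subset P^a$ for $b<a$, and
$(\partial,\dots,\partial)\in P^\partial$.
\item[(P2)] If $x,x'\in P^a$, $B\in\F_{x'_0\wedge a}$ and
$B\subset\{x'_0\wedge a<x_0\}$, then $x'\one_B+x\one_{B^c}\in P^a$.
\item[(P3)] If $x\in P^a$ and $b<a$, there is $x'\in P^b$ with
$x'\preceq_{b,a}x$ a.s.
\end{itemize}
\end{definition}

In a scheme, $P^0$ is not empty. The restriction of a scheme to a lower level is
a scheme.

For $a\in\D\cup\{\partial\}$, let $\cA_n^a$ be the set of dyadic plans that
satisfy \eqref{e1}, and satisfy \eqref{e2} on the event $\{t\ge a\wedge\tau_0\}$.
These are the plans that are in equilibrium from the time $a\wedge\tau_0$ on.
The sets $\cA_n^a$ decrease in $n$, and $\cA_n^0$ is the set of $n$-equilibria.

\begin{lemma}\label{base}
For all $n$ and $N$, the family $(p_N(\cA_n^a))_a$ is a scheme of level $N$.
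\end{lemma}

\begin{proof}
The inclusions in (P1) are clear, and the empty plan lies in $\cA_n^\partial$.

For (P2), let $S,S'\in\cA_n^a$. Put $\rho=a\wedge\tau_0(S)$ and
$\rho'=a\wedge\tau_0(S')$. Let $S''=S'$ on $B$ and $S''=S$ on $B^c$. Since
$B\in\F_{\rho'}$ and $\rho'\le\rho$ on $B$, the events
\[
B\cap\{\rho'\le t\}\qquad\text{and}\qquad B^c\cap\{\rho\le t\}
\]
belong to $\F_t$. They partition $\{a\wedge\tau_0(S'')\le t\}$, which contains
$\{t\in S''\}$. So $S''$ is a plan, and by locality it inherits the required
inequalities from $S'$ and $S$.

For (P3), let $S\in\cA_n^a$ and $\rho=a\wedge\tau_0(S)$. Go through the dates
$t\in\D_n\cap[b,T]$ in decreasing order. Add $t$ to the current plan on the event
$\{t<\rho,\ \Delta(t,\tau_{t+})<0\}$, where $\tau_{t+}$ refers to the current
plan. Call the result $S'$. An addition does not change $\tau_{t+}$ at that date
or at later dates. Thus \eqref{e1} holds for $S'$, and \eqref{e2} holds on
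$\{t\ge b\wedge\rho\}$. All new points lie in $[b,\rho)$, so
$b\wedge\tau_0(S')=b\wedge\rho$. Therefore $S'\in\cA_n^b$ and
$p_N(S')\preceq_{b,a}p_N(S)$.
\end{proof}

The next lemma is the substitute for compactness.

\begin{lemma}\label{limit}
Let $(P_n)$ be a decreasing sequence of schemes of level $N$. Then
$Q^a=\bigcap_n\overline{P_n^a}$ defines a scheme.
\end{lemma}

\begin{proof}
(P1) is clear. Note that $Q^a$ is the set of a.s. limits of sequences
$x^n\in P_n^a$.

\smallskip\noindent$\bullet$ {\it Proof of {\rm(P2)}.}
Let $x,x'\in Q^a$ and let $B$ be as in (P2). Choose $x^n,x'^n\in P_n^a$
converging a.s. to $x,x'$, and put $\rho_n=x'^n_0\wedge a$. The martingale
$M(u)=\Pf(B|\F_u)$ is continuous, and $M(x'_0\wedge a)=\one_B$. So the events
\[
B_n=\{M(\rho_n)>1/2\}\cap\{\rho_n<x_0^n\}\in\F_{\rho_n}
\]
satisfy $\one_{B_n}\to\one_B$ a.s. Apply (P2) in $P_n$ with $B_n$ and let
$n\to\infty$.

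\smallskip\noindent$\bullet$ {\it Proof of {\rm(P3)}.}
By \eqref{trans} we may assume that $b$ and $a$ are consecutive. Write $\preceq$
for $\preceq_{b,a}$. Let $y\in Q^a$, and take $y^k\in P_k^a$ with $y^k\to y$
a.s. Define
\[
G_m=\{x\in P_m^b:\ \text{for a.e. }\omega\text{ there is }k\ge m
\text{ with }x(\omega)\preceq y^k(\omega)\}.
\]
These sets decrease in $m$, and they are nonempty by (P3) for $P_m$. Put
$\kappa(x)=x_0$ if $x_0\le a$, and $\kappa(x)=\partial$ otherwise.

The family $\kappa(G_m)$ is directed downwards. Indeed, for $x,x'\in G_m$, the
event
\[
B=\{\kappa(x')<\kappa(x)\}=\{x'_0\le a\}\cap\{x'_0\wedge a<x_0\}
\]
is admissible in (P2). So $\tilde x=x'\one_B+x\one_{B^c}$ belongs to $P_m^a$. By
(P3) there is $x''\in P_m^b$ with $x''\preceq\tilde x$. Then $x''\in G_m$ by
\eqref{trans}, and
$\kappa(x'')\le\kappa(\tilde x)=\kappa(x)\wedge\kappa(x')$.

Let $\kappa_m$ be the essential infimum of $\kappa(G_m)$. By directedness there
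is $x^m\in G_m$ with $\E[\kappa(x^m)-\kappa_m]\le2^{-m}$. The sequence
$\kappa_m$ increases to a limit $\kappa_\infty$. Hence
$\kappa(x^m)\to\kappa_\infty$ a.s.

We claim that $x^m$ converges a.s. Fix $\omega$ outside a null set, and choose
$k_m\ge m$ with $x^m\preceq y^{k_m}$. Since $b$ and $a$ are consecutive, $x^m$
is a continuous function of $(y^{k_m},x_b^m)$. It suffices to show that $x_b^m$
converges.

If $y_0\le b$, then $x_b^m\to y_b$ by \eqref{closedrel}. If $y_0>b$, then for
large $m$ we have $y_0^{k_m}=y_b^{k_m}$, and so $x_b^m=x_0^m$. There are three
subcases.
\begin{itemize}
\item If $\kappa_\infty\le T$, then $x_0^m=\kappa(x^m)$ for large $m$, which
converges.
\item If $\kappa_\infty=\partial$ and $a=\partial$, then $x_0^m=\partial$ for
large $m$.
\item If $\kappa_\infty=\partial$ and $a\le T$, then $x_0^m>a$ for large $m$.
Hence $x_0^m=x_a^m=y_a^{k_m}\to y_a$.
\end{itemize}
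This proves the claim. The limit $x$ belongs to $Q^b$, and $x\preceq y$ because
the relation is closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{select}]
A {\it tower} is a sequence $(Q_N)_{N\ge0}$, where $Q_N$ is a scheme of level
$N$ made of closed sets and $Q_{N+1}^a|_N\subset Q_N^a$ for
$a\in\D_N\cup\{\partial\}$. By Lemmas \ref{base} and \ref{limit}, the sets
$\bigcap_n\overline{p_N(\cA_n^a)}$ form a tower. Order the towers contained in
this one by inclusion.

The spaces $\X_N$ are separable and there are countably many pairs $(N,a)$. By
Lindel\"of's theorem, the intersection of a chain of towers is therefore the
intersection of a decreasing sequence taken from the chain. It is a tower by
Lemma \ref{limit}. Zorn's lemma gives a minimal tower $(Q_N)$.

For fixed $N$, the schemes $Q_M|_N$ decrease in $M\ge N$. By Lemma \ref{limit}
again, the sets $\bigcap_{M\ge N}\overline{Q_M^a|_N}$ form a tower contained in
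$(Q_N)$. By minimality the two towers coincide. In particular, $Q_{N+1}^0|_N$ is
dense in $Q_N^0$ for every $N$.

Since $Q_0^0\ne\emptyset$, we can choose $x^N\in Q_N^0$ inductively, with
$x^{N+1}|_N$ within distance $2^{-N}$ of $x^N$. Since
$Q_N^0\subset\overline{p_N(\cA_N^0)}$, there is an $N$-equilibrium $S^N$ with
$p_N(S^N)$ within distance $2^{-N}$ of $x^N$. These errors are summable, so
$\tau_q(S^N)$ converges a.s., for every $q\in\D$, to some $x_q$.

Let $S$ be the closure of $\{x_q:q\in\D\}\cap[0,T]$. Each point of $S$ is a
limit of points of $S^N$. Conversely, suppose that $u_N\in S^N$ and $u_N\to u$
along a subsequence. If $u=0$, then $x_0=0$. If $u>0$, then $q\le x_q\le u$ for
every $q\in\D$ with $q<u$. In both cases $u\in S$. Hence $S^N\to S$.
\end{proof}

\subsection{Passage to the limit. Proof of Theorem \ref{exist}}
A plan is {\it finite} if its number of points is bounded by a constant. Its
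successive points are then stopping times, and we define its {\it regret} by
\[
\reg(S)=\sum_{\sigma\in S}\big(J(\sigma,\tau_{\sigma+})-L(\sigma)\big)^+ .
\]

\begin{proposition}\label{closure}
Let $S$ be a plan with $Y^S\ge L$. Suppose that $S^n\to S$ for some finite plans
$S^n$ with $\reg(S^n)\to0$ in probability. Then there are $Z$ and $K$ such that
$(Y^S,Z,K,S)$ is a solution.
\end{proposition}

\begin{proof}
Write $Y,X,H,\Ec$ for the objects attached to $S$, and $Y^n,X^n,\Ec^n$ for those
attached to $S^n$. Let
\[
I=\{0\}\cup\{t\in(0,T):\tau_t=\tau_{t+}\text{ a.s.}\}.
\]
The complement of $I$ is countable, since $t\mapsto\E\tau_t$ is monotone. Put
$\hat X=X$ on $[0,T)$ and $\hat X(T)=\xi(g_T)$. By (A3), $\hat X(T)\ge X(T)$.

\smallskip\noindent$\bullet$ {\it Convergence.}
By \eqref{haus} and Proposition \ref{util}(iii), $Y^n(t)\to Y(t)$ in $L^2$ for
$t\in I$. We have
\[
|f^{S^n}-f^S|(s,z)\le c|Y^n(s)-Y(s)|+w(|g_s^n-g_s|)(F(s)+\Gamma(s)+|z|).
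\]
So $\int_0^T|f^{S^n}-f^S|(s,Z(s))ds\to0$ in $L^2$ for every $Z\in\hH^2$. By
\eqref{Xrep} and \eqref{stab}, $X^n(t)\to X(t)$ in $L^2$ for $t\in I$. At the
terminal date,
\[
|X^n(T)-\xi(g_T^n)|=(\xi(T)-L(T))\one_{\{T\in S^n\}}\le\reg(S^n).
\]
Since $|X^n|\le\Gamma$, we conclude that $X^n(u)\to\hat X(u)$ in $L^2$ for every
$u\in I\cup\{T\}$.

\smallskip\noindent$\bullet$ {\it A supermartingale inequality.}
We claim that
\begin{equation}\label{super}
\Ec_{t,u}[\hat X(u)]\le\hat X(t)\qquad\text{for }t<u\text{ in }I\cup\{T\}.
\end{equation}
By \eqref{gap}, $X^n$ solves the BSDE with driver $f^{S^n}$ and the additional
measure
\[
A=\sum_{\sigma\in S^n}\big(L(\sigma)-J(\sigma,\tau^n_{\sigma+})\big)\delta_\sigma .
\]
The negative part $A^-$ has total mass $\reg(S^n)$. Fix $\lambda>0$ and let
\[
\nu=u\wedge\inf\{s\ge t:A^-([t,s])>\lambda\}.
\]
Then $A^-([t,\nu))\le\lambda$, and $\nu=u$ unless $\reg(S^n)>\lambda$. Apply
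\eqref{lin} on $[t,\nu]$ to $\Ec^n_{\cdot,u}[X^n(u)]$ and $X^n$, both of which
are bounded by $\Gamma$. This gives
\[
\Ec^n_{t,u}[X^n(u)]-X^n(t)\le
\lambda+C\big\langle\one_{\{\reg(S^n)>\lambda\}}\sup\Gamma\big\rangle_t .
\]
Letting $n\to\infty$ and then $\lambda\downarrow0$ proves \eqref{super}.

\smallskip\noindent$\bullet$ {\it Identification of $X$.}
By \eqref{H}, $\bar L=L-H$ belongs to $\cS^2$ and equals $L$ on $S$. Since
$Y\ge L$, we have $\hat X\ge X\ge\bar L$. By \cite[Theorem 5.2]{EKPPQ}, there
are $\bar X,K\in\cS^2$ and $\bar Z\in\hH^2$, with $K$ nondecreasing and
$K(0)=0$, such that
\begin{equation}\label{rbsde}
\bar X(u)=\xi(g_T)+\int_u^Tf^S(s,\bar Z(s))ds+K(T)-K(u)-\int_u^T\bar Z(s)dW(s),
\end{equation}
$\bar X\ge\bar L$ and $\int_0^T(\bar X-\bar L)dK=0$. We show that $\bar X=X$.

Let $t\in I$. We have $\bar X(\tau_t\wedge T)\ge R(g_T,\tau_t)$. So comparison
and \eqref{Xrep} give $\bar X(t)\ge X(t)$.

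For the converse, let $\sigma=T\wedge\inf\{u\ge t:\bar X(u)=\bar L(u)\}$. Then
$\bar X(t)=\Ec_{t,\sigma}[\bar X(\sigma)]$. Take stopping times
$\sigma_k\downarrow\sigma$, each with finitely many values in $I\cup\{T\}$. By
\eqref{super} and backward induction over these values,
\[
X(t)\ge\Ec_{t,\sigma_k}[\hat X(\sigma_k)]\ge
\Ec_{t,\sigma_k}\big[\bar L(\sigma_k)\one_{\{\sigma_k<T\}}
+\xi(g_T)\one_{\{\sigma_k=T\}}\big].
\]
The last terminal value tends to $\bar X(\sigma)$ in $L^2$. Hence
$X(t)\ge\bar X(t)$.

Thus, a.s., $\bar X=X$ on a countable dense set $I_0\subset I$ that contains
$0$. By continuity, $\bar X=X$ off $S$. For $t\in I_0$ with $\tau_t\le T$, we get
$\bar X(\tau_t)=L(\tau_t)$. This is direct if $\tau_t=t$, and follows by a limit
from the left otherwise. These points are dense in $S$, so $\bar X=L=X$ on $S$
as well.

In particular $X$ and $Y=X+H$ are continuous. On each interval
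$[q,\tau_q\wedge T]$, $q\in\D$, the process $X$ solves the unreflected equation
with driver $f^S$. By uniqueness of the semimartingale decomposition, $K$ is
constant there. So $dK$ is carried by $S$.

\smallskip\noindent$\bullet$ {\it The equation.}
Fix $t$. Put $Z(t,s)=Z^{\tau_t}(t,s)$ for $s<\tau_t$, and $Z(t,s)=\bar Z(s)$ for
$s\ge\tau_t$. Then
\begin{equation}\label{stopped}
Y(t)=R(t,\tau_t)+\int_t^{\tau_t\wedge T}f(t,s,Y(s),Z(t,s))ds
-\int_t^{\tau_t\wedge T}Z(t,s)dW(s).
\end{equation}
We have $K(\tau_t\wedge T)=K(t)$. Also $t\vee g_s=t$ for $s<\tau_t$, and
$t\vee g_s=g_s$ for $s\ge\tau_t$. On $\{\tau_t=\partial\}$, \eqref{stopped} is
therefore \eqref{main}. On $\{\tau_t\le T\}$ we have
$R(t,\tau_t)=\bar X(\tau_t)$, and inserting \eqref{rbsde} gives \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
By Proposition \ref{util}(ii), $\Delta(t,\tau)=J(t,\tau)-L(t)$ is a local
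preference. Let $S^n\to S$ be given by Theorem \ref{select}. By \eqref{e1},
$\reg(S^n)=0$. By \eqref{e2}, $Y^{S^n}\ge L$ on $\D_n$, so $Y^S\ge L$ by Lemma
\ref{above}. Proposition \ref{closure} gives the solution.
\end{proof}

\section{Application to time-inconsistent stopping problems}\label{OS}

\subsection{Solutions and equilibria}
Let a plan $S$ be in force. The self at a stopping time $\theta\le T$ can
deviate in two ways. She can stop at once and receive $L(\theta)$. She can also
block stopping until some $\theta'\in\cT$ with $\theta'\ge\theta$, after which
the plan resumes. Her gain from this delay is
\[
\gamma(\theta,\theta')=J(\theta,\tau_{\theta'})-J(\theta,\tau_\theta).
\]
An {\it $h$-partition} is a finite sequence of stopping times
$0=\theta_0\le\dots\le\theta_k=T$ with steps at most $h$, completed by
$\theta_{k+1}=\partial$.

\begin{definition}\label{def-eq}
A plan is an {\it equilibrium} if
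\begin{itemize}
\item[(E1)] $J(\theta,\tau_\theta)\ge L(\theta)$ for every stopping time
$\theta\le T$;
\item[(E2)] $\E\sum_{i=0}^k\gamma(\theta_i,\theta_{i+1})^+\to0$ as
$h\downarrow0$, uniformly over $h$-partitions.
\end{itemize}
\end{definition}

Condition (E2) is a summed form of the usual requirement that a delay of length
$h$ gain at most $o(h)$. It is suggested by the partition games of Yong
\cite{Yong12} and by the uniform definition of Hern\'andez and Possama\"i
\cite{HP}. It is suited to data that are not differentiable in $t$.

\begin{theorem}\label{equiv}
Assume {\rm(A1)--(A3)}. For a plan $S$ the following are equivalent:
\begin{itemize}
\item[(i)] $S$ supports a solution of \eqref{main};
\item[(ii)] $S$ is an equilibrium;
\item[(iii)] $Y^S\ge L$, and $S$ is a limit of finite plans whose regrets tend
to $0$ in probability.
\end{itemize}
In particular an equilibrium exists. Every solution satisfies
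$Y(\theta)=J(\theta,\tau_\theta)$ at all stopping times $\theta\le T$.

Suppose in addition that $w(h)=O(h)$ and that $w_\xi(h)\le\Xi h$ for some
$\Xi\in L^2$. Then every equilibrium satisfies, at every stopping time
$\theta<T$,
\begin{equation}\label{weak}
h^{-1}\gamma(\theta,(\theta+h)\wedge T)^+\longrightarrow0
\quad\text{in }L^2\text{ as }h\downarrow0 .
\end{equation}
\end{theorem}

When the data do not depend on $t$, the value of every equilibrium is therefore
the solution of the classical reflected BSDE.

\begin{proof}
$\bullet$ {\it Every solution satisfies $Y=Y^S$.}
Apply Lemma \ref{field} to the terminal values $\xi(t\vee g_T)+K(T)$ and the
drivers $f(t\vee g_s,s,Y(s),z)$. Subtract $K(u)$ from the resulting field and
call it $\widetilde Y(t,u)$. By \eqref{main} and continuity,
$\widetilde Y(t,t)=Y(t)$ for all $t$. Put $\bar Z=Z(0,\cdot)$.

Let $\theta\le T$ be a stopping time. For $\tau_\theta\le s\le T$, the
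parameters $\theta\vee g_s$, $\tau_\theta\vee g_s$ and $g_s$ coincide. So on
$\{\tau_\theta\le T\}$ the processes $\widetilde Y(\theta,\cdot)$,
$\widetilde Y(\tau_\theta,\cdot)$ and $\widetilde Y(0,\cdot)$ coincide from
$\tau_\theta$ on. Their common integrand is $\bar Z$, and their value at
$\tau_\theta$ is $Y(\tau_\theta)=L(\tau_\theta)$. Using this for two stopping
times $\theta\le\theta'\le T$, we obtain
\begin{equation}\label{term}
\widetilde Y(\theta,\tau_{\theta'}\wedge T)=R(\theta\vee g_T,\tau_{\theta'}).
\end{equation}
With $\theta=\theta'=t$, this shows that $Y$ satisfies \eqref{stopped}.

For $q\in\D$, let $e(t)=|Y(t)-J(t,\tau_q)|\one_{\{q\le t<\tau_q\}}$. By
\eqref{stab}, $e(t)\le C\langle\int_t^Te(s)ds\rangle_t$. Gronwall's lemma gives
$e=0$, that is, $Y=Y^S$.

\smallskip\noindent$\bullet$ {\it{\rm(i)} implies {\rm(ii)}.}
(E1) follows from $Y^S=Y\ge L$. Let $\theta\le\theta'\le(\theta+h)\wedge T$, and
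put $\sigma'=\tau_{\theta'}\wedge T$. We compare
$V^{\tau_{\theta'}}(\theta,\cdot)$ with $\widetilde Y(\theta,\cdot)$ on
$[\theta,\sigma']$.

For $\theta\le s<\sigma'$, the parameter $\theta\vee g_s$ lies in
$[\theta,\theta+h]$, and it equals $\theta$ if $s<\tau_{\theta+}$. Also
$J(s,\tau_{\theta'})=Y(s)$ if $\theta'\le s<\sigma'$. By \eqref{lin},
\eqref{term} and $dK\ge0$,
\begin{equation}\label{gain}
\begin{aligned}
\gamma(\theta,\theta')^+\le\E_\theta\Big[
&D(\sigma')\,w_\xi(h)\one_{\{\theta<g_T<\theta'\}}
+c\int_\theta^{\theta'}D(s)|J(s,\tau_{\theta'})-Y(s)|ds\\
&+w(h)\int_\theta^{\sigma'}\one_{\{s\ge\tau_{\theta+}\}}D(s)
(F+|Y|+|\bar Z|)(s)ds\Big].
\end{aligned}
\end{equation}

Apply this to the steps $(\theta_i,\theta_{i+1})$, $i<k$, of an $h$-partition,
with densities $D_i$ and drifts $b_i$. The last step contributes nothing, since
$\gamma(T,\partial)=\xi(T)-Y(T)=0$. We need a bound on the $D_i$ that does not
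depend on their number.

The intervals $[\theta_i,\theta_{i+1})$ are disjoint. Pasting the $b_i$ on them
gives one drift bounded by $c$, with stochastic exponential $M$. The intervals
$[\tau_{\theta_i}\wedge T,\tau_{\theta_{i+1}}\wedge T)$ are disjoint too, and
give in the same way an exponential $M'$. The first and third terms of
\eqref{gain} vanish unless $\tau_{\theta_i}<\theta_{i+1}$. So every value of
$D_i$ that contributes is at most
\[
D^*=(\sup M)(\sup M^{-1})(\sup M')(\sup M'^{-1}),
\qquad\text{and}\qquad\|D^*\|_2\le C .
\]
Let $\theta(s)$ be the first partition point after $s$. Summing over $i$, we get
\begin{align*}
\E\sum_i\gamma(\theta_i,\theta_{i+1})^+\le C\Big(\|w_\xi(h)\|_2
&+w(h)\Big\|\int_0^T(F+|Y|+|\bar Z|)ds\Big\|_2\\
&+\int_0^T\|J(s,\tau_{\theta(s)})-J(s,\tau_s)\|_2\,ds\Big).
\end{align*}
Along any sequence of partitions with $h\to0$, and for almost every $s$, we have
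$\tau_{\theta(s)}\to\tau_{s+}=\tau_s$ a.s. By Proposition \ref{util} and
dominated convergence, the right side tends to $0$.

\smallskip\noindent$\bullet$ {\it{\rm(ii)} implies {\rm(iii)}.}
(E1) at dyadic dates and continuity off $S$ give $Y^S\ge L$. Let $t_i=iT/n$ and
\[
S^n=\{\tau_{t_i}:0\le i\le n\}\cap[0,T]\subset S .
\]
Each point of $S$ is within $T/n$ of $S^n$, so $S^n\to S$. Consider the
partition formed by the $t_i$ and the times $\tau_{t_i}\wedge t_{i+1}$. Each
point $\sigma$ of $S^n$ is a point of this partition. If $\theta'$ is the next
larger one, then $\tau^n_{\sigma+}=\tau_{\theta'}$. So $\reg(S^n)$ is part of
the sum in (E2), and $\E\reg(S^n)\to0$.

\smallskip\noindent$\bullet$ {\it{\rm(iii)} implies {\rm(i)}.}
This is Proposition \ref{closure}.

\smallskip\noindent$\bullet$ {\it Proof of \eqref{weak}.}
Take $\theta'=(\theta+h)\wedge T$ in \eqref{gain}, and remove $D$ by H\"older's
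inequality as in \eqref{stab}. As $h\downarrow0$, the events
$\{\theta<g_T<\theta'\}$ decrease to the empty set, and
$\tau_{\theta'}\downarrow\tau_{\theta+}$. So the first and third terms are
$o(h)$ in $L^2$. The second is at most $ch$ times
\[
\sup_s|J(s,\tau_{\theta'})-J(s,\tau_{\theta+})|
+\sup_{\theta\le s\le\theta'}|J(s,\tau_{\theta+})-Y(s)| .
\]
By Proposition \ref{util}(iii) and continuity, this tends in $L^2$ to
$|J(\theta,\tau_{\theta+})-Y(\theta)|$. If $\tau_{\theta+}=\theta$, both values
equal $L(\theta)$. Otherwise they are equal by \eqref{gap} and continuity.
\end{proof}

\begin{remark}\label{Lplus}
Theorem \ref{exist} remains true if, in (A3), $L$ is only continuous and adapted
with $L^+\in\cS^2$. Define $\Gamma$ with terminal value $\sup|\xi|+\sup L^+$,
and solve the problem with the obstacle $L'=L\vee(-\Gamma-1)\in\cS^2$. Compare
$Y$ with $\Gamma$ in \eqref{stopped}, and with $-\Gamma$ in \eqref{main}. By
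\eqref{lin}, the process $e=(|Y|-\Gamma)^+$ satisfies
$e(t)\le C\langle\int_t^Te\,ds\rangle_t$. So $|Y|\le\Gamma$. Hence $Y=L'$
implies $Y=L$, and we have a solution for $L$.
\end{remark}

\subsection{Stopping at the first contact}
The next result recovers the classical stopping rule along the path of play.

\begin{proposition}\label{contact}
Under {\rm(A1)--(A3)} there is a solution of \eqref{main}, and hence an
equilibrium, such that $\tau_0=\inf\{t:Y(t)=L(t)\}$ a.s.
\end{proposition}

\begin{proof}
Say that $S'$ extends $S$ if $S'\cap[\tau_0(S),T]=S$. Start from any equilibrium
$S_1$. Choose an equilibrium $S_{n+1}$ that extends $S_n$ and minimizes
$\E\tau_0$ among such equilibria up to $1/n$. The sets $S_n$ increase. They
converge to the closure $S$ of their union, which extends each of them.

By Lemma \ref{above}, $Y^S\ge L$. By the proof that (ii) implies (iii), there is
a finite plan within Hausdorff distance $1/n$ of $S_n$, with expected regret at
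most $1/n$. So $S$ satisfies (iii) and supports a solution $(Y,Z,K,S)$. By
construction, every equilibrium that extends $S$ has the same $\tau_0$ as $S$.

Let $\sigma=\inf\{t:Y(t)=L(t)\}\le\tau_0(S)$. The data
\[
\one_{\{s<\sigma\}}f,\qquad R(\cdot,\sigma),\qquad L(\cdot\wedge\sigma)
\]
satisfy (A1)--(A3). Let $(Y',Z',K',S')$ be a solution for them, with field
$\widetilde Y'$. On $\{\sigma\le T\}$, the driver vanishes after $\sigma$ and
every reward from then on equals $L(\sigma)$. Therefore
$\widetilde Y'(t,\sigma)=Y'(\sigma)=L(\sigma)=\widetilde Y(\sigma,\sigma)$ for
all $t$.

Let $Y''=Y'$ before $\sigma$ and $Y''=Y$ from $\sigma$ on. Put
\[
S''=(S'\cap[0,\sigma))\cup(\{\sigma\}\cap[0,T])\cup S,\qquad
K''=K'(\cdot\wedge\sigma)+K .
\]
On $\{t\ge\sigma\}$, equation \eqref{main} is unchanged. On $\{t<\sigma\}$, it
is obtained by following $\widetilde Y'(t,\cdot)$ up to $\sigma\wedge T$ and
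$\widetilde Y(\sigma,\cdot)$ afterwards, since $t\vee g''_s=\sigma\vee g_s$ for
$s\ge\sigma$. The other conditions of Definition \ref{def-sol} are inherited.
Thus $S''$ is an equilibrium that extends $S$, and
$\tau_0(S)=\tau_0(S'')\le\sigma$.
\end{proof}

\subsection{A mean-variance problem without pure equilibrium}
Theorem \ref{select} applies to any local preference, so one might expect
equilibria to exist in the same generality. They do not. For mean-variance
criteria, failure among Markov strategies is known \cite{BZZ19,CL20}. The
following example excludes every plan.

Let $T=d=1$ and $L(u)=(1-u)\sin(W(u))/20$. An agent who stops at $\tau\le1$
receives $\Pi(\tau)=L(\tau)$. An agent who never stops receives a lottery
$\Pi(\partial)$, drawn after time $1$ independently of $W$, with mean $1$ and
variance $79/80$. Replace the recursive utility by
\[
J(\theta,\tau)=\E_\theta[\Pi(\tau)]-\operatorname{Var}(\Pi(\tau)\,|\,\F_\theta).
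\]
In particular $J(\theta,\theta)=L(\theta)$ and $J(\theta,\partial)=1/80$.

\begin{proposition}\label{mv}
This problem has no equilibrium. More precisely, for every plan that satisfies
{\rm(E1)} there is a stopping time $\theta\in S$ at which all delays have the
same gain, and this gain is positive with positive probability.
\end{proposition}

\begin{proof}
Suppose that $\Pf(\tau\le1|\F_\theta)=1/2$ on some event of $\F_\theta$. Since
$|L|\le1/20$, the conditional mean of $\Pi(\tau)$ is at most $0.55$ there.
Conditioning further on whether $\tau\le1$ shows that the conditional variance
is at least
\[
\tfrac12\cdot\tfrac{79}{80}+\tfrac14\big(\tfrac{19}{20}\big)^2>0.7 .
\]
Hence $J(\theta,\tau)<-0.15<L(\theta)$ on that event.

Let $S$ satisfy (E1), and fix $t\in[0,1]$. The martingale
$p(u)=\Pf(\tau_t\le1|\F_u)$ is continuous. If it reached $1/2$ in $[t,1]$, at a
first time $\theta$, then $\theta<\tau_t$ and $\tau_\theta=\tau_t$. By the
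previous paragraph this would contradict (E1). So $p$ stays on one side of $1/2$
on $[t,1]$, and
\begin{equation}\label{known}
\{\tau_t\le1\}=\{p(1)>1/2\}=\{p(t)>1/2\}\in\F_t .
\end{equation}

Taking $t=0$, we see that $S$ is either a.s. empty or a.s. nonempty. The first
case violates (E1), because $L(1/2)>1/80$ with positive probability. In the
second case let $\theta=\max S$. Since $\{\theta\ge t\}=\{\tau_t\le1\}$,
\eqref{known} shows that $\theta$ is a stopping time. Every delay at $\theta$
leads to $\partial$ and gains $1/80-L(\theta)$. This is positive on the event
$\{\max L<1/80\}$, which has positive probability. Thus (E2) fails along
partitions that contain $\theta$.
\end{proof}

\begin{remark}
In this example stopping and never stopping have almost the same value, but an
even chance of the two is much worse than either. For a BSVIE, each self
evaluates the future by a BSDE, and the comparison theorem rules out this effect.
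That is what allows the one-step inequalities \eqref{e1} to be added up in
\eqref{super}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{APS} Abreu, D., Pearce, D. \& Stacchetti, E. (1990). Toward a theory of
discounted repeated games with imperfect monitoring. Econometrica, 58, 1041--1063.

\bibitem{AD} Agram, N. \& Djehiche, B. (2020). Reflected backward stochastic
Volterra integral equations and related time-inconsistent optimal stopping
problems. arXiv:2004.11654.

\bibitem{BC} Baxter, J. R. \& Chacon, R. V. (1977). Compactness of stopping
times. Z. Wahrsch. Verw. Gebiete, 40, 169--181.

\bibitem{BZZ19} Bayraktar, E., Zhang, J. \& Zhou, Z. (2019). Time consistent
stopping for the mean-standard deviation problem: the discrete time case. SIAM
J. Financial Math., 10, 667--697.

\bibitem{BZZ21} Bayraktar, E., Zhang, J. \& Zhou, Z. (2021). Equilibrium
concepts for time-inconsistent stopping problems in continuous time. Math.
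Finance, 31, 508--530.

\bibitem{BCL} Bodnariu, A., Christensen, S. \& Lindensj\"o, K. (2024). Local
time pushed mixed equilibrium strategies for time-inconsistent stopping
problems. SIAM J. Control Optim., 62, 1261--1290.

\bibitem{BDHPS} Briand, P., Delyon, B., Hu, Y., Pardoux, \'E. \& Stoica, L.
(2003). $L^p$ solutions of backward stochastic differential equations.
Stochastic Process. Appl., 108, 109--129.

\bibitem{CL18} Christensen, S. \& Lindensj\"o, K. (2018). On finding equilibrium
stopping times for time-inconsistent Markovian problems. SIAM J. Control Optim.,
56, 4228--4255.

\bibitem{CL20} Christensen, S. \& Lindensj\"o, K. (2020). On time-inconsistent
stopping problems and mixed strategy stopping times. Stochastic Process. Appl.,
130, 2886--2917.

\bibitem{EKPPQ} El Karoui, N., Kapoudjian, C., Pardoux, \'E., Peng, S. \&
Quenez, M. C. (1997). Reflected solutions of backward SDE's, and related
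obstacle problems for PDE's. Ann. Probab., 25, 702--737.

\bibitem{EPQ} El Karoui, N., Peng, S. \& Quenez, M. C. (1997). Backward
stochastic differential equations in finance. Math. Finance, 7, 1--71.

\bibitem{Ham} Hamaguchi, Y. (2020). Extended backward stochastic Volterra
integral equations and their applications to time-inconsistent stochastic
recursive control problems. arXiv:2004.14346.

\bibitem{HP} Hern\'andez, C. \& Possama\"i, D. (2020). Me, myself and I: a
general theory of non-Markovian time-inconsistent stochastic control for
sophisticated agents. arXiv:2002.12572.

\bibitem{HN} Huang, Y.-J. \& Nguyen-Huu, A. (2018). Time-consistent stopping
under decreasing impatience. Finance Stoch., 22, 69--95.

\bibitem{HY} Huang, Y.-J. \& Yu, X. (2021). Optimal stopping under model
ambiguity: a time-consistent equilibrium approach. Math. Finance, 31, 979--1012.

\bibitem{JY} Jin, H. \& Yang, Y. (2026). General optimal stopping without time
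consistency. arXiv:2601.23187.

\bibitem{Lin} Lin, J. (2002). Adapted solution of a backward stochastic
nonlinear Volterra integral equation. Stoch. Anal. Appl., 20, 165--183.

\bibitem{LY} Luo, X. \& Yu, X. (2026). Local $W^{2,1}_p$ convergence of
penalization for time-inconsistent stopping problems. arXiv:2610.06997.

\bibitem{Pollak} Pollak, R. A. (1968). Consistent planning. Rev. Econ. Stud.,
35, 201--208.

\bibitem{Strotz} Strotz, R. H. (1955). Myopia and inconsistency in dynamic
utility maximization. Rev. Econ. Stud., 23, 165--180.

\bibitem{TWZ} Tan, K. S., Wei, W. \& Zhou, X. Y. (2021). Failure of smooth
pasting principle and nonexistence of equilibrium stopping rules under
time-inconsistency. SIAM J. Control Optim., 59, 4136--4154.

\bibitem{WSY} Wang, H., Sun, J. \& Yong, J. (2018). Recursive utility processes,
dynamic risk measures and quadratic backward stochastic Volterra integral
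equations. arXiv:1810.10149.

\bibitem{WY} Wang, H. \& Yong, J. (2019). Time-inconsistent stochastic optimal
control problems and backward stochastic Volterra integral equations.
arXiv:1911.04995.

\bibitem{WZ} Wang, Z. \& Zhou, Z. (2026). Increasing-cap policy iteration for
time-inconsistent stopping. arXiv:2612.44126.

\bibitem{Yong06} Yong, J. (2006). Backward stochastic Volterra integral
equations and some related problems. Stochastic Process. Appl., 116, 779--795.

\bibitem{Yong12} Yong, J. (2012). Time-inconsistent optimal control problems and
the equilibrium HJB equation. Math. Control Relat. Fields, 2, 271--329.

\end{thebibliography}
\end{document}
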